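# Sample thresholds for the existence of weight grouping estimates in logistic regression with Gaussian attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian and Laplace Extremal Mixture priors (GEM, LEM) of Korzeń, Jaroszewicz and Klęsk pull the $n$ weights of a logistic model towards $s$ learned centers. The number of samples needed for the resulting criterion to have a global optimum is determined, up to constant factors, for large $n$. The attributes are Gaussian, the true weights form $r$ groups of equal size, and the true linear predictor has mean zero and standard deviation $\tau\ge1$.

For independent attributes, regularly spaced group values and fixed $r,s,\tau$, the threshold has order $n\min\{\tau,\ s+\tau(s-r)_+/r\}$. It stays bounded in $\tau$ when $s\le r$, and one superfluous center makes it linear in $\tau$. For noisy copies of hidden variables, with $\tau\le\sqrt n/r$, it has order $\tau n$ for every $s\ge2$, as for unregularized regression. On the artificial benchmark used to motivate the priors it has order $n^{3/2}$, and bounding the centers still leaves a constant excess log-loss at a sample size of that order. None of these thresholds depends on the penalty coefficient.

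Finally, for logistic labels, fixed $\tau$ and a penalty coefficient that is not too large, restoring a normalizing factor omitted from the original criterion gives existence at every positive ratio of samples to attributes.

**Keywords:** logistic regression, weight grouping, separation, sample complexity, lower bounds

## 1. Introduction

A basic purpose of regularization in logistic regression is to keep the estimate finite. The maximum likelihood estimate does not exist for linearly separable data (Albert & Anderson, 1984), whereas ridge and Lasso estimates exist whenever both classes are present.

Korzeń et al. (2013) proposed the GEM and LEM priors, which penalize the distance from each weight to the nearest of $s$ adjustable centers. Their shrinkage theorems describe an optimal weight vector, and their sample complexity theorem fixes the assignment of weights to centers. They leave free assignments open, with a remark suggesting that order $n\log n$ samples should suffice.

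We show how far such guarantees can extend to the global optimum with free assignments. Every vector with at most $s$ distinct entries has zero penalty, however large it is. If one of these vectors separates the sample, the estimate does not exist. We find the order of the sample size at which this stops happening in two Gaussian models. We first review the closest earlier work.

Cover (1965) located the separation threshold for random labels, and Candès & Sur (2020) located it exactly for the logistic model with Gaussian attributes. Their weights are unrestricted, so the covariance of the attributes does not affect the threshold. For grouped weights we show that it can change the threshold by an unbounded factor.

Separation by discrete weights is studied as the storage capacity of a perceptron. For weights $\pm1$, Kim & Roche (1998) proved that the capacity is positive. The value predicted by Krauth & Mézard (1989) is the subject of Ding & Sun (2019), Huang (2024) and Shmalo (2026). Larger alphabets are treated by Gutfreund & Stein (1990), Stojnic (2013) and Baldassi et al. (2016). These capacity results concern a prescribed alphabet and labels independent of the attributes. Here the alphabet is learned, and the effects of interest come from the signal.

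Györgyi (1990) and Haussler et al. (1996) studied learning from a teacher with discrete weights. We borrow from the latter the comparison of entropy and error over shells of predictors. Our separators are built by solving a convex relaxation and rounding it with discrepancy methods, an idea used by Chandrasekaran & Vempala (2014) and Li et al. (2024).

Section 2 describes the criterion and the models. Section 3 gives the thresholds, Section 4 treats the normalizing factor, and Section 5 concludes. All proofs are in the appendix.

## 2. Motivation and two data models

Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, be the sample. The numbers $y_i(\mathbf w^T\mathbf x_i+b)$ are the *margins* of $(\mathbf w,b)$. Up to sign and an additive constant, the criterion of Korzeń et al. (2013, Equation 9) is

$$F(\mathbf w,b,\mathbf c)=\sum_{i=1}^m\log\big(1+e^{-y_i(\mathbf w^T\mathbf x_i+b)}\big)+\gamma\sum_{j=1}^n\min_{k\le s}|w_j-c_k|^p, \tag{1}$$

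where $\gamma>0$, with $p=2$ for GEM and $p=1$ for LEM. The first sum is the *training loss*. The *risk* $R(\mathbf w,b)$ is the expected log-loss on a new example. We say that *the estimate exists* if $F$ attains its infimum.

A vector is *$s$-valued* if it has at most $s$ distinct entries. An *$s$-valued separator* is a nonzero pair $(\mathbf w,b)$ with $s$-valued $\mathbf w$ and nonnegative margins. It is *strict* if all margins are positive.

Throughout, the examples are independent, and

$$\mathbf x\sim N(0,\Sigma),\qquad P(y=1\mid\mathbf x)=\Psi(\mathbf w_*^T\mathbf x),\qquad \tau^2=\mathbf w_*^T\Sigma\mathbf w_*\ge1. \tag{2}$$

Here $\Sigma$ is nonsingular and $\Psi$ is the logistic or the standard normal distribution function. The fitted model is always logistic.

**Lemma 2.1.** *For both priors and every $\gamma>0$:*

1. *If there is no $s$-valued separator, the estimate exists.*
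2. *If there is a strict $s$-valued separator, the estimate does not exist, and the risk tends to infinity along every minimizing sequence.*

We study two instances of (2). In both, the attributes form $r$ groups of size $\nu=n/r$, and $\mathbf w_*$ is constant on each group. To avoid rounding, $n$ is a multiple of $4r$.

**Model I (independent attributes).** Here $\Sigma=I$. For some $B\ge1$, the $r$ group values of $\sqrt n\,\mathbf w_*/\tau$ lie in $[-B,B]$ and differ pairwise by at least $1/(Br)$. Equally spaced values symmetric about zero satisfy this with $B=2$.

**Model H (hidden variables).** An attribute $j$ in group $k$ equals $x_j=H_k+\xi_j$, where all $H_k$ and $\xi_j$ are independent standard normal variables. This is the Gaussian form of the attribute model in Section 2 of Korzeń et al. (2013).

"With high probability" means with probability tending to one as $n\to\infty$, with $r$ and $s$ fixed. The letters $a$ and $C$ denote small and large positive constants, which may change from line to line.

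## 3. Existence thresholds

Every conclusion in this section holds simultaneously for both priors and all $\gamma>0$. It therefore also covers a value of $\gamma$ chosen from the data.

### 3.1. Independent attributes

**Theorem 3.1.** *In Model I, fix $r\ge1$, $s\ge2$ and $\tau\ge1$, and put*

$$T=\min\Big\{\tau,\ s+\tau\,\frac{(s-r)_+}{r}\Big\}. \tag{3}$$

*There are constants $a,C>0$, depending only on $B$, such that with high probability:*

1. *if $m\le aTn$, there is a strict $s$-valued separator and the estimate does not exist;*
2. *if $m\ge CTn$, there is no $s$-valued separator and the estimate exists.*

The proof is in Appendix A.4. For a strong signal, formula (3) has three regimes.

- If $s\le r$, order $sn$ samples are needed, independently of $\tau$.
- If $r<s<2r$, each superfluous center adds order $\tau n/r$ samples.
- If $s\ge2r$, the threshold has order $\tau n$, as it does without any prior.

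A spare center allows one group value to be split into two nearby values. This barely changes the direction of the weight vector, but the choice between the two values gives enough freedom to fit the noisy labels.

### 3.2. Hidden variables

With correlated attributes, even the correct number of centers gives no improvement in order.

**Theorem 3.2.** *In Model H, fix $r\ge1$ and $s\ge2$, and let $\tau\ge1$ depend on $n$ arbitrarily. There are absolute constants $a,a',C>0$ such that the following statements hold with high probability.*

1. *If $m\le an\min\{\tau,\sqrt n/r\}$, some $\mathbf w\in\{-1,1\}^n$ with $b=0$ has all margins at least $\sqrt n/6$. In particular, the estimate does not exist.*
2. *If $m\ge C\tau n$, the estimate exists.*
3. *Fix $K>0$, let $m$ be as in part 1, and assume $m/\tau\to\infty$. Then every global minimizer of (1) subject to $|c_k|\le K$ for all $k$ satisfies*
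$$R(\mathbf w,b)\ge a'K\sqrt m\,\tau^{-3/2}. \tag{4}$$

The proof is in Appendix A.5. Bounding the centers restores existence, but by part 3 it does not give an accurate estimate.

The proof of (4) uses only that the training loss is no larger than that of any $\mathbf w\in\{-K,K\}^n$ with $b=0$. It therefore also applies to the constrained LEM problem of Korzeń et al. (2013, Equations 23 and 24), with any deviation budget, once the assignments are free.

### 3.3. The artificial dataset

The artificial data in Section 6.1 of Korzeń et al. (2013) have the attributes of Model H and labels $y=\operatorname{sgn}(\sum_kA_kH_k)$, with $r=3$ and $A=(-5,-1,3)$.

**Corollary 3.3.** *Consider these data with any fixed $r\ge1$, $s\ge2$ and $A\ne0$. There are absolute constants $a,a',C>0$ such that, with high probability, the estimate does not exist for $m\le an^{3/2}/r$ and exists for $m\ge Cn^{3/2}/\sqrt r$.*

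*If the centers are bounded by a fixed $K>0$ and $m=\lfloor an^{3/2}/r\rfloor$, then with high probability every global minimizer has risk at least $a'K$. For large $n$, some $r$-valued vector with entries in $[-K,K]$ has risk at most $C\sqrt{r/n}$.*

Thus, for $s\ge\max\{r,2\}$, a guarantee of small fixed excess risk for the global optimum requires $\Omega(n^{3/2})$ samples on this distribution. A bound of order $n\log n$ is impossible here. The remark suggesting that order builds on Section 5.3 of Korzeń et al. (2013), which assumes that the correct groups have been found. Their Theorem 5.4 concerns fixed assignments and bounded attributes, and is not contradicted.

## 4. The normalizing factor

Let $f_0(w)\propto e^{-\gamma|w|^p}$ be a probability density. The extremal mixture density is $q(\mathbf c)\max_kf_0(w-c_k)$, where $q(\mathbf c)\in[1/s,1]$ normalizes it. Korzeń et al. (2013, Section 4.3) omit this factor to simplify the update of the centers. Keeping it gives

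$$F^*(\mathbf w,b,\mathbf c)=F(\mathbf w,b,\mathbf c)+n\log\frac1{q(\mathbf c)}. \tag{5}$$

The added term is at most $n\log s$, so $F^*$ remains bounded along a separating ray. Nevertheless, it is large enough to prevent divergence.

**Theorem 4.1.** *Consider (2) with the logistic link and arbitrary $\Sigma$ and $\mathbf w_*$. Let $\tau$ and $s$ be fixed, and let $m/n\to\alpha\in(0,\infty)$. There is $a=a(\tau,s,\alpha)>0$ such that, with high probability, $F^*$ attains its infimum for both priors and every $\gamma>0$ satisfying*

$$\gamma\|\mathbf w_*\|_p^p\le an. \tag{6}$$

The proof is in Appendix A.6. In Model H we have $\|\mathbf w_*\|_2^2\le\tau^2r/n$, so (6) allows $\gamma$ up to order $n^2$ for GEM and order $n$ for LEM. In Model I it allows orders $n$ and $\sqrt n$. For logistic labels, such $\gamma$, and $\alpha$ below the thresholds of Section 3, the normalized criterion has a minimizer while the simplified one has none.

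The explanation is a coding argument in the spirit of Barron & Cover (1991). Sending $k$ centers infinitely far apart costs $n\log k$ in (5). This is the length of a description of the assignment, and labels that can be fitted with such a description already have a smaller loss at $\mathbf w_*$.

## 5. Conclusions and future research

In the two Gaussian models considered, learned weight groups improve the order of the existence threshold only when the attributes are independent and there are few superfluous centers. In the hidden variable model, for $\tau\le\sqrt n/r$, two centers can already fit the same order of samples as unrestricted weights. Under the conditions of Theorem 4.1, keeping the normalizing factor removes the divergence.

The results concern global optima for large $n$, and the constants have not been optimized. They do not dispute the experiments of Korzeń et al. (2013), whose algorithm is local and has an iteration limit. The risk of its local optima, and of the minimizer of (5), remains to be studied.

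## Appendix A. Proofs

### Appendix A.1. Tools and proof of Lemma 2.1

We use three published results besides standard concentration inequalities.

**(G) Gaussian comparison** (Gordon, 1988, in the form of Thrampoulidis et al., 2015). Let $G$, $\mathbf g$, $\mathbf g'$ have independent standard normal entries. Let $\boldsymbol\lambda$ and $\mathbf v$ range over compact sets, and let $\psi$ be continuous. Then

$$P\Big(\min_{\boldsymbol\lambda}\max_{\mathbf v}\big[\boldsymbol\lambda^TG\mathbf v+\psi(\boldsymbol\lambda,\mathbf v)\big]<0\Big)\le2P\Big(\min_{\boldsymbol\lambda}\max_{\mathbf v}\big[\|\boldsymbol\lambda\|\mathbf g^T\mathbf v+\|\mathbf v\|\boldsymbol\lambda^T\mathbf g'+\psi(\boldsymbol\lambda,\mathbf v)\big]\le0\Big).$$

**(LM) Partial coloring** (Lovett & Meka, 2015). Let $\mathbf v_i\in\mathbb R^k$, $\boldsymbol\sigma^0\in[-1,1]^k$ and $\theta_i\ge0$, with $\sum_ie^{-\theta_i^2/16}\le k/16$. There is $\boldsymbol\sigma\in[-1,1]^k$ with at least $k/2$ entries equal to $\pm1$ and $|\mathbf v_i^T(\boldsymbol\sigma-\boldsymbol\sigma^0)|\le\theta_i\|\mathbf v_i\|_2$ for all $i$. The published statement gives entries arbitrarily close to $\pm1$; this version follows by compactness.

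**(N) $\epsilon$-nets** (Blumer et al., 1989). Consider a class of sets of VC dimension at most $d$, and let $m\ge\max\{d,8/\epsilon\}$. The probability that some set of measure at least $\epsilon$ contains none of $m$ independent points is at most $2(2em/d)^d2^{-\epsilon m/2}$.

We apply (N) to the error sets $\{y(\mathbf w^T\mathbf x+b)<0\}$. Their VC dimension is at most $d$ when $(\mathbf w,b)$ ranges over a $d$-dimensional space.

Both links are increasing and satisfy $\Psi(-t)=1-\Psi(t)$, $\Psi(-1)\ge1/8$, and $\Psi(-t)\le e^{-t}$ for $t\ge0$. Put $z=\mathbf w_*^T\mathbf x/\tau$. After whitening, every predictor has the form

$$f=\beta z+\mathbf v^T\mathbf x^\perp+b, \tag{A.1}$$

where $\mathbf x^\perp\sim N(0,I_{n-1})$ is independent of $(z,y)$. With $\phi$ the standard normal density, the true margin $t=\tau yz$ has density

$$2\Psi(t)\phi(t/\tau)/\tau\le\min\{1,e^t\}/\tau. \tag{A.2}$$

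The *band* $\{|\tau z|\le1\}$ has probability at least $a/\tau$. Inside it, each label has conditional probability at least $1/8$.

*Proof of Lemma 2.1.* After minimization over $\mathbf c$, the penalty is $\gamma D(\mathbf w)^p$, where $D$ is the $\ell_p$ distance to the $s$-valued vectors. These vectors form a finite union of subspaces.

If there is no separator, the continuous function $\sum_i(-y_i(\mathbf w^T\mathbf x_i+b))_++\gamma D(\mathbf w)^p$ has a positive minimum $\mu$ on the unit sphere. Hence $F\ge\mu\|(\mathbf w,b)\|$ outside the unit ball, and the infimum is attained.

If there is a strict separator, scaling it together with its centers shows that $\inf F=0$, although $F>0$ everywhere. Along any minimizing sequence the margins diverge, and so does $\|(\mathbf w,b)\|$. The risk is at least $E(-yf)_+$, which is continuous, positively homogeneous, and positive for $f\ne0$. Thus the risk diverges. □

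### Appendix A.2. Constructing separators

**Lemma A.1.** *For every real matrix $M$ with $N$ columns and every $\boldsymbol\sigma^0\in[-1,1]^N$, there is $\boldsymbol\sigma\in\{-1,1\}^N$ with*

$$\|M(\boldsymbol\sigma-\boldsymbol\sigma^0)\|_\infty\le C(NS)^{1/6},\qquad S=\sum_{i,j}M_{ij}^6.$$

*Proof.* Discard zero rows. Suppose that $k$ coordinates are still fractional. The restriction of row $M_i$ to them has Euclidean norm at most $k^{1/3}\|M_i\|_6$.

Take $\theta_i=C_1(S/k)^{1/6}/\|M_i\|_6$. Since $e^{-\theta^2/16}\le C\theta^{-6}$ and $\sum_i\theta_i^{-6}=C_1^{-6}k$, the condition of (LM) holds for a large absolute $C_1$. One application fixes at least half of the fractional coordinates and changes each entry of $M\boldsymbol\sigma$ by at most $C_1(Sk)^{1/6}$. Repeat, and sum the geometric series. □

Write $u_\pm=\max\{\pm u,0\}$ and define

$$h(u)=\frac{(1+u_-)^4}{(1+u_+)^2}.$$

**Lemma A.2.** *Let $u_1,\dots,u_m$ be independent and identically distributed, and let $G$ be an independent $m\times N$ standard Gaussian matrix. There is an absolute $a_0>0$ such that, if $mEh(u_1)\le a_0N$, then with probability at least $1-C/N$ some $\boldsymbol\sigma\in\{-1,1\}^N$ satisfies*

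$$u_i+(G\boldsymbol\sigma)_i/\sqrt N\ge1/4\qquad\text{for all }i.$$

*Proof.* Put $\rho_i=(1+(u_i)_+)/2$. We first find $\boldsymbol\sigma^0\in[-1,1]^N$ with

$$u_i+(G\boldsymbol\sigma^0)_i/\sqrt N\ge\rho_i\qquad\text{for all }i. \tag{A.3}$$

By the minimax theorem, it suffices that

$$\min_{\boldsymbol\lambda\ge0,\ \|\boldsymbol\lambda\|=1}\ \max_{\boldsymbol\sigma\in[-1,1]^N}\boldsymbol\lambda^T\big(G\boldsymbol\sigma/\sqrt N+\mathbf u-\boldsymbol\rho\big)\ge0.$$

Apply (G) conditionally on $\mathbf u$. The choice $\boldsymbol\sigma=\operatorname{sgn}\mathbf g$ bounds the comparison problem below by

$$\|\mathbf g\|_1/\sqrt N-\Big(\sum_iY_i\Big)^{1/2},\qquad Y_i=(\rho_i-u_i-g_i')_+^2.$$

The difference $\rho_i-u_i$ equals $(1-u_i)/2$ for $u_i\ge0$, and $1/2+|u_i|$ otherwise. Hence $E(Y_i\mid u_i)$ and $E(Y_i^2\mid u_i)$ are at most $Ch(u_i)$. The mean and variance of $\sum_iY_i$ are therefore at most $Ca_0N$. For small $a_0$, Chebyshev's inequality gives $\sum_iY_i\le N/4$ and $\|\mathbf g\|_1>N/2$ with probability at least $1-C/N$. This proves (A.3).

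Now let $M_{ij}=G_{ij}/\rho_i$. We have $\rho_i^{-6}+\rho_i^{-12}\le Ch(u_i)$. So $N^{-1}\sum_{i,j}M_{ij}^6$, a sum over independent rows, has mean and variance at most $Ca_0N$. It follows that $\sum_{i,j}M_{ij}^6\le Ca_0N^2$ except with probability $O(1/N)$.

Lemma A.1 then rounds $\boldsymbol\sigma^0$ while changing the left side of (A.3) by at most $Ca_0^{1/6}\rho_i$. For small $a_0$ this is at most $\rho_i/2$, which leaves at least $\rho_i/2\ge1/4$. □

**Lemma A.3.** *In Model I or H, fix $N$ disjoint pairs $(j_l,j_l')$, each inside a true group. Let $\mathbf w^0$ be a deterministic vector with equal entries on each pair. Suppose that $\Delta\ge1$ and $\operatorname{Var}((\mathbf w^0-\mathbf w_*)^T\mathbf x)\le9\Delta^2$. If $m\le aN\tau/\Delta$, then with probability at least $1-C/N$ there are signs $\sigma_l$ such that*

$$\mathbf w=\mathbf w^0+\frac{\Delta}{\sqrt{2N}}\sum_{l=1}^N\sigma_l(\mathbf e_{j_l}-\mathbf e_{j_l'}),$$

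*with $b=0$, has all margins at least $\Delta/4$. The constants are absolute, and $\mathbf e_j$ denotes a coordinate vector.*

*Proof.* In both models, the differences $(x_{j_l}-x_{j_l'})/\sqrt2$ are independent standard normal variables uncorrelated with $\mathbf w_*^T\mathbf x$ and $(\mathbf w^0)^T\mathbf x$. Thus $G_{il}=y_i(x_{ij_l}-x_{ij_l'})/\sqrt2$ is a standard Gaussian matrix independent of the variables $u_i=y_i(\mathbf w^0)^T\mathbf x_i/\Delta$.

The margins of $\mathbf w$ are $\Delta(u_i+(G\boldsymbol\sigma)_i/\sqrt N)$. By Lemma A.2, it suffices to show that $Eh(u_1)\le C\Delta/\tau$.

If $\Delta>\tau/6$, then $(\mathbf w^0)^T\mathbf x$ has standard deviation at most $9\Delta$. So $Eh(u_1)$ is bounded by an absolute constant, which is enough.

If $\Delta\le\tau/6$, Gaussian regression gives $u_1=\beta t/\Delta+\zeta$. Here $\beta\in[1/2,3/2]$, and $\zeta$ is centered normal, has variance at most $9$, and is independent of the true margin $t$. Since $h(u+\zeta)\le h(u)(1+|\zeta|)^6$, formula (A.2) yields

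$$Eh(u_1)\le\frac C\tau\left(\int_0^\infty\Big(1+\frac t{2\Delta}\Big)^{-2}dt+\int_0^\infty\Big(1+\frac{3t}2\Big)^4e^{-t}dt\right)\le\frac{C\Delta}\tau.\qquad\square$$

### Appendix A.3. Excluding separators

**Lemma A.4.** *In model (2), if $m\ge C\tau n$ for a sufficiently large absolute $C$, then with high probability every nonzero $(\mathbf w,b)$ has a negative margin.*

*Proof.* With high probability, the band contains $m'\ge am/\tau$ examples. Conditionally on the band, every nonzero predictor has a negative margin with probability at least $1/8$. Apply (N) to these examples with $d=n+1$ and $\epsilon=1/8$. The bound tends to zero when $m'/n$ exceeds a large constant. □

**Lemma A.5.** *In Model I, let $\|\mathbf w\|^2+b^2=1$ and $\delta=\|(\mathbf w,b)-(\mathbf w_*/\tau,0)\|$. Then*

$$P\big(y(\mathbf w^T\mathbf x+b)<0\big)\ge a\max\{\delta,1/\tau\}.$$

*Proof.* The band gives the bound $a/\tau$. Given $\mathbf x$, the label equals $\operatorname{sgn}z$ with probability at least $1/2$. So it remains to prove $P(fz<0)\ge a\delta$.

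Write (A.1) as $f=\beta z+\zeta$, where $\zeta$ is normal, independent of $z$, and $E\zeta^2=\omega^2=1-\beta^2$. If $\beta\le0$, then $P(fz<0)\ge1/2$, while $\delta\le2$.

If $\beta>0$, then $\delta^2=2(1-\beta)\le2\omega^2$. Since $E\zeta^4\le3\omega^4$, the Paley–Zygmund inequality gives $P(|\zeta|\ge\omega/2)\ge3/16$. Given such a $\zeta$, with probability at least $a\omega$ the variable $z$ has the opposite sign and $|z|<\omega/2$. In that case $fz<0$. □

In the next lemma $\mathcal H$ denotes Shannon entropy.

**Lemma A.6.** *Let $U$ be uniform on $r$ points with pairwise distances at least $1/(Br)$. Let $W$ take at most $s$ values and satisfy $E(W-U)^2\le\delta^2$, where $\delta>0$. Then*

$$\mathcal H(W\mid U)\le\frac{(s-r)_+}r+300Bs\delta.$$

*Proof.* Order the $r$ points, and let $U'$ be a point nearest to $W$, with ties broken by a fixed rule. Let $Z$ be the difference between the ranks of $U$ and $U'$. Since $|U-U'|\le2|U-W|$, we have $EZ^2\le\mu^2$ with $\mu=2Br\delta$. Also $\mathcal H(U\mid W)\le\mathcal H(Z)$.

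For every $v>0$, Gibbs' inequality gives

$$\mathcal H(Z)\le\mu^2/v+\log\sum_{k\in\mathbb Z}e^{-k^2/v}.$$

For $\mu\le1$, take $v=\mu$ and use $e^{-x}\le1/x$ to obtain $\mathcal H(Z)\le5\mu$. For $\mu\ge1$, take $v=\mu^2$ to obtain $\mathcal H(Z)\le1+\log(1+\sqrt\pi\mu)$. In both cases $\mathcal H(Z)\le\log(1+150\mu)$. Therefore

$$\mathcal H(W\mid U)=\mathcal H(W)-\mathcal H(U)+\mathcal H(U\mid W)\le\log\Big(\frac sr+300Bs\delta\Big).$$

The inequality $\log x\le x-1$ completes the proof. □

### Appendix A.4. Proof of Theorem 3.1

*Part 1.* We apply Lemma A.3 in two ways.

First suppose $s>r$, and put $j=\min\{s-r,r\}$. Pair all coordinates in $j$ groups, so that $N=jn/(2r)$. Take $\mathbf w^0=\mathbf w_*$ and $\Delta=1$. The resulting vector has at most $r+j\le s$ values. With high probability it is a strict separator if

$$m\le an\min\{\tau,\ \tau(s-r)/r\}. \tag{A.4}$$

Next let $s\ge2$ be arbitrary, and put $s'=\min\{s,\lfloor\tau\rfloor+1\}$. Place $s'$ equally spaced grid points from $-B\tau/\sqrt n$ to $B\tau/\sqrt n$. Replace each group value of $\mathbf w_*$ by the midpoint of a grid cell containing it, and call the result $\mathbf w^0$.

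Pair all coordinates, so that $N=n/2$, and take $\Delta=B\tau/(s'-1)\ge1$. Half the grid spacing is $\Delta/\sqrt n=\Delta/\sqrt{2N}$. Hence $\|\mathbf w^0-\mathbf w_*\|\le\Delta$, and every entry of the vector in Lemma A.3 is a grid point. Since $s'-1\ge\min\{s,\tau\}/2$, with high probability we obtain a strict separator if

$$m\le an\min\{s,\tau\}/B. \tag{A.5}$$

Finally, $T\le\min\{s,\tau\}+\min\{\tau,\tau(s-r)_+/r\}$. After decreasing the constant, $m\le aTn$ therefore implies (A.4) or (A.5). Lemma 2.1 gives part 1.

*Part 2.* If $T=\tau$, use Lemma A.4. Otherwise $T=s+\tau(s-r)_+/r$. Adding examples only removes separators, so we may assume $m=\lceil C_1Tn\rceil$, with $C_1$ to be chosen.

Normalize predictors as in Lemma A.5, and let $\delta_l=2^l/\tau$ for $0\le l\le\lceil\log_2(2\tau)\rceil$. Shell $0$ consists of the $s$-valued predictors with $\delta\le\delta_0$. Shell $l\ge1$ consists of those with $\delta_l/2<\delta\le\delta_l$. Every predictor in shell $l$ has error probability at least $a\delta_l$.

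Numbering the distinct entries of $\mathbf w$ gives an assignment $\kappa:\{1,\dots,n\}\to\{1,\dots,s\}$. Let $J$ be a uniform coordinate, $U=\sqrt n\,w_{*J}/\tau$ and $W=\sqrt n\,w_J$. In shell $l$ we have $E(W-U)^2\le\delta_l^2$.

There are at most $(n+1)^{rs}$ tables recording how many coordinates of each true group go to each center. By the multinomial bound, at most $e^{n\mathcal H(W\mid U)}$ assignments share a given table. Lemma A.6 thus bounds the number of assignments in shell $l$ by

$$(n+1)^{rs}\exp\Big(n\Big[\frac{(s-r)_+}r+300Bs\delta_l\Big]\Big)\le(n+1)^{rs}e^{300B\delta_lTn},$$

where we used $\tau\delta_l\ge1$.

For a fixed assignment, $(\mathbf w,b)$ lies in a space of dimension at most $s+1$. By (N), shell $l$ contains a separator with probability at most

$$2(2em)^{s+1}(n+1)^{rs}\exp\big(300B\delta_lTn-a\delta_lm\big).$$

For $C_1\ge600B/a$, the exponent is at most $-am/(2\tau)$. The other factors are polynomial in $n$, and the number of shells is fixed. The total probability tends to zero, and Lemma 2.1 applies. □

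### Appendix A.5. Proofs of Theorem 3.2 and Corollary 3.3

*Part 1.* Let $S_k$ be the sum of $\mathbf w_*$ over group $k$. Then $\tau^2=(1+1/\nu)\sum_kS_k^2$, so $|S_k|\le\tau$ and $\|\mathbf w_*\|^2\le\tau^2r/n$. Put

$$\Delta=\max\{1,\ 2\tau r/\sqrt n\},\qquad\eta=\Delta\sqrt{2/n}.$$

Pair half of the coordinates in each group, giving $N=n/4$ pairs, and set $w_j^0=0$ on them. On the other $\nu/2$ coordinates of group $k$, choose $w_j^0=\pm\eta$ so that their sum is within $\eta$ of $S_k$. This is possible because $\eta\nu/2\ge\tau$.

We have $\|\mathbf w^0\|=\Delta$ and $\|\mathbf w_*\|\le\Delta$. Hence

$$\operatorname{Var}\big((\mathbf w^0-\mathbf w_*)^T\mathbf x\big)\le r\eta^2+\|\mathbf w^0-\mathbf w_*\|^2\le5\Delta^2.$$

Also $\Delta/\sqrt{2N}=\eta$ and $\tau/\Delta=\min\{\tau,\sqrt n/(2r)\}$. Lemma A.3 gives a vector in $\{-\eta,\eta\}^n$ with margins at least $\Delta/4\ge\eta\sqrt n/6$. Divide it by $\eta$.

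*Part 2* follows from Lemmas A.4 and 2.1.

*Part 3.* Multiply the vector from part 1 by $K$. It is feasible and has zero penalty, so every minimizer has training loss at most $me^{-K\sqrt n/6}$. Since $m\le n^{3/2}$, all margins of a minimizer are at least $K\sqrt n/7$ for large $n$.

Write the minimizer as in (A.1), and put $\Lambda=\beta_-+\|\mathbf v\|+|b|$. Let $I$ be the set of examples whose true margin lies in $[-1,0]$. By (A.2) and $m/\tau\to\infty$, with high probability $|I|\ge am/\tau$. The set $I$ and the labels are independent of the vectors $\mathbf x_i^\perp$. So, with high probability,

$$\Big\|\frac1{|I|}\sum_{i\in I}y_i\mathbf x_i^\perp\Big\|\le2\sqrt{n/|I|}\le C\sqrt{n\tau/m}.$$

For $i\in I$ we have $\beta y_iz_i\le\beta_-$. Averaging the margins over $I$ and using $m\le n\tau$ gives

$$K\sqrt n/7\le C\Lambda\sqrt{n\tau/m}. \tag{A.6}$$

It remains to bound the risk in terms of $\Lambda$. In the band, $z$ has conditional mean zero. Jensen's inequality therefore gives

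$$R\ge E(-yf)_+\ge\frac a\tau E|\mathbf v^T\mathbf x^\perp+b|\ge\frac a\tau(\|\mathbf v\|+|b|).$$

Since $Ey=0$, we also have $R\ge E(-yf)=-\beta E(yz)$, and $E(yz)\ge a$ for $\tau\ge1$. Hence $R\ge a\Lambda/\tau$. Together with (A.6), this proves (4). □

*Proof of Corollary 3.3.* Given $\mathbf x$, the hidden variables are independent and normal. The variable $H_k$ has variance $1/(1+\nu)$ and mean $(1+\nu)^{-1}\sum_jx_j$, with the sum taken over group $k$. Thus (2) holds with the normal link and

$$w_{*j}=\frac{A_k}{\|A\|\sqrt{1+\nu}}\quad\text{for }j\text{ in group }k,\qquad\tau^2=\nu=n/r.$$

Substituting in Theorem 3.2 gives both sample bounds. At $m=\lfloor an^{3/2}/r\rfloor$, the quantity $\sqrt m\,\tau^{-3/2}$ is bounded below by a positive absolute constant, so (4) gives the risk bound. Finally, $\|\mathbf w_*\|_\infty\le\nu^{-1/2}$, and (A.2) gives $R(\mathbf w_*,0)\le C/\tau$. □

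### Appendix A.6. Proof of Theorem 4.1

Constants here may depend on $\tau,s,\alpha$. Let $L_*$ be the training loss at $(\mathbf w_*,0)$. For the logistic link, $e^{-L_*}$ is the conditional probability of the observed labels.

*Step 1: the cost of divergence.* Order the centers and let $\xi$ have density $f_0$. Integrating over the nearest-center intervals gives

$$\frac1{q(\mathbf c)}=1+\sum_{k<s}P\Big(|\xi|\le\frac{c_{k+1}-c_k}2\Big). \tag{A.7}$$

Projecting the centers onto $[\min_jw_j,\max_jw_j]$ increases neither this quantity nor the penalty. So $F^*$ attains its infimum if some minimizing sequence has bounded $(\mathbf w,b)$.

Otherwise, take a minimizing sequence whose norm diverges and whose direction converges. The training loss and penalty stay bounded. The limiting direction is therefore a separator, with exactly $k\le s$ distinct weights for some $k$. Each weight stays within a bounded distance of a center, so $k$ centers move infinitely far apart. By (A.7), $\inf F^*\ge n\log k$.

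On the other hand, placing all centers at zero gives $\inf F^*\le L_*+\gamma\|\mathbf w_*\|_p^p\le L_*+an$. It thus suffices to show that, for small $a$, with high probability and for every $k\le s$,

$$\text{the existence of a $k$-valued separator implies}\quad L_*\le n\log k-2an. \tag{A.8}$$

*Step 2: a typical event.* Put $\tilde{\mathbf x}_i=(z_i,\mathbf x_i^\perp,1)$ and

$$e_i=\frac{1+y_i}2-\Psi(\tau z_i),\qquad\mathbf S=\sum_ie_i\tilde{\mathbf x}_i.$$

The residual $e_i$ has sign $y_i$ and satisfies $\Psi(-\tau|z_i|)\le|e_i|\le1$.

The first and last coordinates of $\mathbf S$ have mean zero and variance at most $m$. The squared norm of the remaining coordinates, divided by $\sum_ie_i^2$, is $\chi^2_{n-1}$. Moreover, $m^{-1}\sum_ie_i^2$ converges in probability to a positive constant. For every fixed $\delta>0$, the event

$$\mathcal E=\Big\{\|\mathbf S\|^2\le(1+\delta)n\sum_ie_i^2\Big\}$$

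therefore has high probability.

*Step 3: one assignment.* Fix $\kappa:\{1,\dots,n\}\to\{1,\dots,k\}$. In whitened coordinates, let $V$ be the span of the predictors with this assignment, the intercept direction, and the direction of $z$. Then $\dim V\le k+2$.

Condition on the projections of the $\tilde{\mathbf x}_i$ onto $V$. They determine $L_*$ and the residuals for every labeling. They also determine the set $\mathcal Y_\kappa$ of labelings that admit a separator with assignment $\kappa$.

Almost surely, the vectors of attribute sums over the nonempty cells of $\kappa$, augmented by $1$, are in general position. Each labeling in $\mathcal Y_\kappa$ is then strictly separable, and Cover's (1965) count gives $|\mathcal Y_\kappa|\le2m^k$.

For every unit $\mathbf v\in V$, the Paley–Zygmund inequality gives

$$P\big(|\mathbf v^T\tilde{\mathbf x}|\ge1/2,\ |z|\le2\big)\ge3/16-1/16=1/8.$$

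These sets have VC dimension bounded in terms of $s$. Except with probability $Ce^{-a_1m}$, each of them therefore contains at least $m/16$ sample points. This event depends only on the projections.

On this event, take a labeling in $\mathcal Y_\kappa$ with unit separator $\mathbf v$. Then

$$\mathbf v^T\mathbf S=\sum_i|e_i|\,|\mathbf v^T\tilde{\mathbf x}_i|\ge a_2m,\qquad a_2=\Psi(-2\tau)/32.$$

For this fixed labeling, the squared norm of the component of $\mathbf S$ orthogonal to $V$, divided by $\sum_ie_i^2$, is conditionally $\chi^2_{n+1-\dim V}$. Since $\sum_ie_i^2\le m$, the event $\mathcal E$ forces this variable to be at most $(1+\delta)n-a_2^2m$. Choose $\delta=a_2^2\alpha/2$. For large $n$, this has probability at most $e^{-a_3n}$.

*Step 4: summation.* A labeling with $L_*>n\log k-2an$ has conditional probability less than $k^{-n}e^{2an}$. Sum over the $k^n$ assignments and the labelings in each $\mathcal Y_\kappa$. The probability that $\mathcal E$ holds while (A.8) fails for this $k$ is at most

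$$k^n\cdot k^{-n}e^{2an}\cdot2m^k\big(Ce^{-a_1m}+e^{-a_3n}\big).$$

This tends to zero when $2a<\min\{a_1\alpha,a_3\}$. A union bound over $k\le s$ proves (A.8) and the theorem. □
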